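# Monotonic and Dual Monotonic Language Learning with Oracles

Claude

*Autonomous unpublished manuscript*

**Abstract**

An indexed family may fail to be monotonically learnable because no learner at all can meet the constraint, or merely because no *recursive* learner can. We ask which oracles remove every failure of the second kind. The question is answered for all the notions of monotonicity of Lange, Zeugmann and Kapur, for text and informant, and for exact, class preserving and class comprising hypothesis spaces.

For *monotonic* and for *dual monotonic* learning, an oracle suffices if and only if it computes the *third* Turing jump. A single family of regular languages, which an ordinary machine learns with two mind changes, already requires this oracle. More generally, if the learner may revise its opinion about each string at most $m$ times, the threshold is the $(2m+1)$-st jump. If class preserving learners must also be responsive and consistent, the third jump still suffices for the conjunction of monotonicity and dual monotonicity. For either constraint alone, however, no hyperarithmetical oracle does.

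## 1. Introduction

In the model of inductive inference due to Gold [7], a learner reads an infinite stream of data about a language and has to settle on a correct description of it. It is natural to want the intermediate guesses to improve. Jantke [9] and Wiehagen [17] made this wish precise in three ways. A *strong-monotonic* learner never withdraws a string from its guess. A *monotonic* learner never withdraws a string of the target language. A *weak-monotonic* learner withdraws nothing until its guess has been refuted. Lange, Zeugmann and Kapur [11] studied these notions together with their duals, and compared the resulting learning types on indexed families of recursive languages.

The negative results of [11] are of two kinds. Some are proved by leading the learner through a few suitably chosen languages (cf., e.g., [11, Theorem 16]). Such an argument defeats every learner, recursive or not. The others convert a hypothetical learner into a solution of the halting problem (cf., e.g., [11, Theorems 3, 4, 9 and 32]). This suggests a question. Is the halting problem the only computational obstacle to monotonic learning? If not, how strong must an oracle be in order to learn everything that can be learned monotonically at all? We call such an oracle *omniscient* (cf. Definition 3).

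Questions of this sort are classical for unconstrained learning. Adleman and Blum [1] showed that precisely the high oracles allow all recursive functions to be learned, and we take the word "omniscient" from the work that followed (cf. Fortnow et al. [6]). For arbitrary classes of recursively enumerable languages there is no strongest oracle (cf. Jain and Sharma [8]). Stephan and Terwijn [16] determined the degrees of universal text learners that receive additional information.

For monotonicity constraints, the closest earlier work is that of Meyer [13], who compared oracle machines with probabilistic learners. She obtained indexed families whose monotonic, respectively conservative, identification requires the totality problem, that is, $\emptyset''$. We know of no stronger lower bound, and of no earlier upper bound covering all monotonically learnable indexed families. Zeugmann, Lange and Kapur [18] characterized the *recursive* learning types by means of recursively generable finite sets.

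We show that the threshold for monotonic and dual monotonic learning is exactly $\emptyset'''$, whatever the kind of data and of hypothesis space. This is one case of a general law. Strong-monotonicity and monotonicity are the first two members of a sequence of constraints on how often a single string may enter and leave the guess. Each step along this sequence costs exactly two jumps (cf. Theorems 1 and 2, and Corollary 3).

We also determine the thresholds for the weak types, so that all 54 combinations of constraint, data and hypothesis space are settled (cf. Figure 1). This part is included for completeness and stays closer to known arguments.

Finally, Example 4 of [11] shows that class preserving learners lose some power when they must answer every input with a consistent guess. Measured by oracles, this loss turns out to be very large. There are families for which such a monotonic learner exists, but no hyperarithmetical one does. The same holds for dual monotonic learners, but not for learners that obey both constraints (cf. Theorems 8 and 10).

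Section 2 fixes the notation. Section 3 contains the main theorems, Section 4 treats the weak types, and Section 5 treats responsive learners. Open problems are collected in Section 6.

## 2. Preliminaries

For recursion theory we follow Rogers [15]. Let $K=\{k \mid \varphi_k(k)\downarrow\}$, and for $k\in K$ let $\Phi_k(k)$ be the length of the halting computation. We write $A'$ for the jump of $A$ and $\emptyset^{(q)}$ for the $q$-th jump of the empty set. An oracle $A$ is ***high*** if $\emptyset''\le_T A'$. The classes $\Sigma_q$ and $\Pi_q$ are those of the arithmetical hierarchy, and $\Pi_0$ means recursive. The quantifier $\exists^\infty$ reads "for infinitely many," and $\langle\cdot,\cdot\rangle$ is Cantor's pairing function. Proper inclusion is denoted by $\subset$. Languages are identified with their characteristic functions.

An ***indexed family*** is a sequence $\mathcal L=(L_i)_{i\in\mathbb N}$ of non-empty languages over a finite alphabet with uniformly decidable membership. A ***hypothesis space*** for $\mathcal L$ is a sequence of grammars $(G_j)_{j\in\mathbb N}$ with uniformly decidable membership that describes at least all members of $\mathcal L$. It is ***class preserving*** if it describes no other language. Learning is ***exact*** if $\mathcal L$ itself serves as the hypothesis space. Oracles are given to learners only; families and hypothesis spaces are never relativized.

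Text and informant are treated together. The ***data set*** $\Delta(L)$ of a language $L$ is $L$ in the case of text. In the case of informant it is $\{(s,+)\mid s\in L\}\cup\{(s,-)\mid s\notin L\}$. A ***presentation*** of $L$ is an infinite sequence with range $\Delta(L)$. Put $\Delta_i=\Delta(L_i)$, and let $\Delta_i[r]$ be the part of $\Delta_i$ concerning strings of length at most $r$. The relation $\Delta_i[r]\subseteq\Delta_j$ is decidable.

The set of entries of a finite sequence $\sigma$ is $cnt(\sigma)$, and $\sqsubseteq$ is the prefix relation. A non-empty $\sigma$ is ***admissible*** if $cnt(\sigma)\subseteq\Delta_i$ for some $i$.

A ***learner*** $M$ is an arbitrary map from the admissible sequences to $\mathbb N\cup\{?\}$. As in [11], $M(\sigma)$ stands for the most recent guess, so "?" occurs only before the first number. If $M(\sigma)=j$, we write $H(\sigma)=L(G_j)$. Any statement about $H(\sigma)$ includes the assertion $M(\sigma)\neq{?}$. A learner is ***$A$-recursive*** if it is the restriction of a partial $A$-recursive function. The recursive learners are the usual inductive inference machines (IIMs).

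**Definition 1. (Gold [7])** *A learner **infers** $\mathcal L$ if, on every presentation of every $L\in\mathcal L$, its outputs converge to a number $j$ with $L(G_j)=L$.*

**Definition 2. (Jantke [9]; Wiehagen [17]; Lange, Zeugmann and Kapur [11])** *Let $M$ infer $\mathcal L$. Let $H$ and $\tilde H$ be an earlier and a later guess of $M$ on a presentation of some $L\in\mathcal L$, and let $D$ be the set of data read when $\tilde H$ is output. Each constraint below demands that its condition hold in all such situations.*

| | constraint | dual constraint |
|---|---|---|
| strong-monotonic ($SMON$) | $H\subseteq\tilde H$ | $\tilde H\subseteq H$ |
| monotonic ($MON$) | $H\cap L\subseteq\tilde H$ | $\tilde H\subseteq H\cup L$ |
| weak-monotonic ($WMON$) | if $D\subseteq\Delta(H)$ then $H\subseteq\tilde H$ | if $D\subseteq\Delta(H)$ then $\tilde H\subseteq H$ |

The superscript $d$ marks the dual constraint, and $\&$ marks the conjunction of a constraint with its dual. $LIM$ stands for learning without constraint. The suffixes $TXT$ and $INF$ indicate the kind of data. The prefix $E$ indicates exact learning, no prefix indicates class preserving learning, and the prefix $C$ (class comprising) allows any hypothesis space.

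One could impose the conditions on neighboring guesses only. By transitivity this changes nothing in the first two rows. Our results on the third row hold under both readings, since our learners satisfy the conditions for all pairs and our lower bounds use only neighboring ones.

A learner is ***conservative*** if it gives up a guess only when the data contradict it. Such a learner satisfies $WMON^{\&}$.

**Definition 3.** *For a learning type $LT$, let $LT[A]$ be the collection of indexed families that some $A$-recursive learner infers in the sense of $LT$. Let $LT[*]$ be the corresponding collection for arbitrary learners. The oracle $A$ is **omniscient for $LT$** if $LT[A]=LT[*]$.*

Following Angluin [2], call $r$ a ***tell-tale bound*** for $i$ if no $j$ satisfies $\Delta_i[r]\subseteq\Delta_j\subset\Delta_i$. This is a $\Pi_2$ relation. For informant, every $r$ is a tell-tale bound. For text we use the locking sequence lemma, which does not depend on the learner being recursive.

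**Proposition 1. (Blum and Blum [4]; Angluin [2]; cf. [14])** *Let a learner $M$ infer $\mathcal L$ from text, and let $L\in\mathcal L$. Then there is a **stabilizing sequence** for $L$, that is, a sequence $\sigma$ over $L$ with $M(\sigma')=M(\sigma)$ for all $\sigma'\sqsupseteq\sigma$ over $L$. For any such $\sigma$, no $\tilde L\in\mathcal L$ satisfies $cnt(\sigma)\subseteq\tilde L\subset L$. In particular, every index has a tell-tale bound.*

**Proposition 2. (Angluin [2])** *Suppose that, for each $i$, the numbers $\tau(i,t)$ converge to a tell-tale bound for $i$ as $t\to\infty$. Let the **candidate** $c(\sigma)$ be the least $i\le|\sigma|$, if there is one, such that*
$$\Delta_i[\tau(i,|\sigma|)]\subseteq cnt(\sigma)\subseteq\Delta_i .$$
*Then on every presentation of an $L\in\mathcal L$ the candidates converge to the least index of $L$.*

*Proof.* The least index of $L$ eventually passes the test forever. Let $i$ be smaller. If $\Delta(L)\not\subseteq\Delta_i$, the second inclusion eventually fails forever. Otherwise $\Delta(L)\subset\Delta_i$, and the first inclusion fails once $\tau(i,\cdot)$ has converged. □

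We also need two classical normal forms. The second goes back to Kreisel, Shoenfield and Wang [10].

**Proposition 3.**

(1) *Every $\Sigma_{q+1}$ relation $S(x)$ can be written as $\exists y\,P(x,y)$, where $P$ is $\Pi_q$ and for each $x$ at most one $y$ satisfies $P(x,y)$.*

(2) *Every $\Pi_{2m}$ relation can be written as $\exists^\infty z_1\cdots\exists^\infty z_m\,R(x,z_1,\dots,z_m)$ with $R$ recursive.*

*Proof.* (1) For $q=0$, take the least witness. For $q\geq1$, write $S(x)$ as $\exists u\forall v\,R(x,u,v)$ with $R\le_T\emptyset^{(q-1)}$. Let $P(x,\langle u,z\rangle)$ say that $\forall v\,R(x,u,v)$, and that $z$ is least with $\forall u'<u\ \exists v<z\ \neg R(x,u',v)$.

(2) We use induction on $m$, the case $m=0$ being trivial. Consider $\forall u\,S(x,u)$ with $S\in\Sigma_{2m+1}$. Applying (1) to $\forall u\le v\ S(x,u)$ gives a $\Pi_{2m}$ relation $P(x,v,y)$. Then $\forall u\,S(x,u)$ holds iff infinitely many pairs $\langle v,y\rangle$ satisfy $P(x,v,y)$. □

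## 3. Strong-monotonic and monotonic inference with oracles

The strong-monotonic and monotonic constraints can be checked one string at a time. Each of them forbids a certain history of that string. We consider forbidden histories of every length, in the spirit of Ershov's difference hierarchy [5].

Throughout this section $n\ge2$. There are two ***alternating words*** of length $n$, namely $0101\ldots$ and $1010\ldots$. We let $W$ denote a non-empty set of such words.

**Definition 4.** *Let $M$ infer $\mathcal L$. Below, $L$ ranges over $\mathcal L$, $s$ over all strings, and $\sigma_1\sqsubset\sigma_2\sqsubset\cdots$ over initial segments of a presentation of $L$.*

(A) *$M$ **avoids** $W$ if the word $H(\sigma_1)(s)\cdots H(\sigma_{n-1})(s)\,L(s)$ never belongs to $W$.*

(B) *$M$ **strictly avoids** $W$ if the word $H(\sigma_1)(s)\cdots H(\sigma_n)(s)$ never belongs to $W$.*

Since $M$ eventually guesses $L$, (B) implies (A). The constraints of interest are the following special cases.

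- $SMON$, $SMON^d$ and $SMON^{\&}$ say that $M$ strictly avoids $\{10\}$, $\{01\}$ and $\{10,01\}$, respectively.
- $MON$, $MON^d$ and $MON^{\&}$ say that $M$ avoids $\{101\}$, $\{010\}$ and $\{101,010\}$, respectively.
- $M$ makes ***at most $m$ revisions per string*** if it strictly avoids both alternating words of length $m+2$.

The next definition describes when a fooling argument is available.

**Definition 5.** *A tuple of indices $(i_1,\dots,i_n)$ is **safe** if there is no string $s$ with $L_{i_1}(s)\cdots L_{i_n}(s)\in W$. For $1\le p<n$, a number $r$ **secures** $(i_1,\dots,i_p)$ if $(i_1,\dots,i_p,j)$ is safe for every $j$ with $\Delta_{i_p}[r]\subseteq\Delta_j$. The tuple $(i_1,\dots,i_p)$ is **safe** if some number secures it.*

If $r$ secures a tuple, so does every larger number. Safety of $n$-tuples is $\Pi_1$. By downward induction on $p$, securing a $p$-tuple is $\Pi_{2(n-p)-1}$, and safety of $p$-tuples is $\Sigma_{2(n-p)}$. Hence $\emptyset^{(2n-3)}$ decides whether a given number secures a given tuple.

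**Example 1.** The family $\mathcal L_{wmon}$ of [11] consists of $L_0=\{a\}^+$, the languages $L_k=\{a,\dots,a^k,b^k\}$ for $k\geq 1$, and the languages $L_{k,m}=L_k\cup\{a^m\}$ for $m>k$. Let $W=\{101\}$. Every finite set of data for $L_0$ fits some $L_k$, and every finite set of data for $L_k$ fits some $L_{k,m}$. On these three languages the string $a^m$ has the history $101$. Thus the index of $L_0$ is not safe. ⋄

Our first theorem says that such fooling arguments, together with Angluin's, account for all failures of arbitrary learners. It also bounds the oracle that is needed when they do not apply.

**Theorem 1.** *For text as well as for informant, the following are equivalent for every indexed family $\mathcal L$.*

(1) *Some learner infers $\mathcal L$ with respect to some hypothesis space and avoids $W$.*

(2) *For every $i$, the tuple $(i)$ is safe and $i$ has a tell-tale bound.*

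(3) *Some $\emptyset^{(2n-3)}$-recursive learner infers $\mathcal L$ exactly and strictly avoids $W$.*

*Proof.* Clearly (3) implies (1).

Assume that $M$ witnesses (1). Tell-tale bounds exist by Proposition 1. Suppose that $(i_1)$ is not safe, and let $\sigma_0$ be empty. Let $p<n$, and suppose we have an unsafe tuple $(i_1,\dots,i_p)$ with $cnt(\sigma_{p-1})\subseteq\Delta_{i_p}$. Continuing $\sigma_{p-1}$ to a presentation of $L_{i_p}$, we reach a $\sigma_p\sqsupset\sigma_{p-1}$ with $H(\sigma_p)=L_{i_p}$. Choose $r$ with $cnt(\sigma_p)\subseteq\Delta_{i_p}[r]$. As $r$ does not secure the tuple, there is an $i_{p+1}$ such that $cnt(\sigma_p)\subseteq\Delta_{i_{p+1}}$ and $(i_1,\dots,i_{p+1})$ is unsafe.

In the end, $\sigma_{n-1}$ begins a presentation of $L_{i_n}$ on which $M$ guesses $L_{i_1},\dots,L_{i_{n-1}}$ in this order. Since $(i_1,\dots,i_n)$ is unsafe, $M$ does not avoid $W$. This contradiction proves (2).

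Now assume (2).

*Claim 1.* Tell-tale bounds can be computed from $\emptyset^{(2n-3)}$.

For informant there is nothing to prove. For $n\ge3$ we simply search, since being a tell-tale bound is $\Pi_2$. For text and $n=2$, we show that every $r$ securing $(i)$ is a tell-tale bound for $i$. If $10\in W$, then $\Delta_i[r]\subseteq L_j$ implies $L_i\subseteq L_j$, as required. If $01\in W$, then there are no proper inclusions in $\mathcal L$ at all, because $L_j\subset L_i$ would make $(j)$ unsafe. This proves the claim.

Let $c(\sigma)$ be the candidate of Proposition 2 for these bounds. The learner keeps a list $h$ of indices, which is initially empty.

**Learner $M$:** "After reading $\sigma$, compute $c=c(\sigma)$. If $c$ is undefined or is the last entry of $h$, leave $h$ as it is. Otherwise, find the least $r$ that secures $(u,c)$ for every subsequence $u$ of $h$ of length at most $n-2$, the empty one included. Append $c$ to $h$ if $\Delta_c[r]\subseteq cnt(\sigma)$. In every case, output the last entry of $h$, or ? if $h$ is empty."

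*Claim 2.* At every moment, $(u,j)$ is safe whenever $u$ is a subsequence of $h$ of length at most $n-1$ and $cnt(\sigma)\subseteq\Delta_j$.

For empty $u$ this is (2). The property is preserved when $\sigma$ grows. When $c$ is appended, each new subsequence of length at most $n-1$ has the form $(u,c)$ and is secured by $r$. If $cnt(\sigma)\subseteq\Delta_j$, then $\Delta_c[r]\subseteq\Delta_j$, and so $(u,c,j)$ is safe. This proves the claim.

Every candidate $c$ satisfies $cnt(\sigma)\subseteq\Delta_c$. By Claim 2, the search for $r$ therefore terminates, and $M$ is $\emptyset^{(2n-3)}$-recursive. For the same reason, every subsequence of $h$ of length $n$ is safe. Since the words in $W$ alternate, $n$ guesses that produce such a word would come from $n$ different positions of $h$. Hence $M$ strictly avoids $W$.

Finally, on a presentation of an $L\in\mathcal L$, the candidate is eventually a fixed index $c$ of $L$. From then on, as long as $c$ is not the last entry of $h$, neither $h$ nor $r$ changes. All of $\Delta_c[r]$ eventually appears in the data. So $c$ becomes the last entry of $h$ and remains so. □

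Next we show that this bound cannot be improved. One family serves for both alternating words, both kinds of data and all hypothesis spaces.

The construction uses iterated accumulation points. Their relevance to mind changes was shown by Luo and Schulte [12], and it is a familiar fact that passing to the accumulation points of a set can cost two jumps. Here we must in addition force all the changes onto a single string. We must also deal with guesses that lie outside the family.

**Theorem 2.** *For every $n\ge2$ there is an indexed family $\mathcal F_n$ of infinite regular languages over $\{a,b\}$ with the following properties.*

(1) *A conservative IIM infers $\mathcal F_n$ exactly from text with at most $n-1$ mind changes.*

(2) *Some learner infers $\mathcal F_n$ exactly from text with at most $n-2$ mind changes.*

(3) *Suppose an $A$-recursive learner infers $\mathcal F_n$ from informant, with respect to any hypothesis space, and avoids one of the alternating words of length $n$. Then $\emptyset^{(2n-3)}\le_T A$.*

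*Proof.* For a non-empty sequence $\nu=(y_1,\dots,y_d)$ of natural numbers, put $\|\nu\|=\sum_{i\le d}(y_i+1)$. Let $f_\nu$ be the infinite binary sequence that begins with the $d$ alternating blocks $0^{y_1+1}1^{y_2+1}0^{y_3+1}\cdots$ and has the constant value $d\bmod 2$ from position $\|\nu\|$ on. Positions are counted from $0$. Define the regular language
$$L_\nu=\{a^{x+1}\mid f_\nu(x)=0\}\cup\{b^{x+1}\mid f_\nu(x)=1\}.$$

We write $\nu y$ for $\nu$ followed by $y$, and $\nu|d$ for the prefix of $\nu$ of length $d$. Let $\iota(\nu,x)$ be the initial segment of the length-lexicographically ordered informant for $L_\nu$ that classifies exactly the strings of length at most $x$. It depends only on $f_\nu(0),\dots,f_\nu(x-1)$. The definitions give two facts.

($\alpha$) If $\nu y\sqsubseteq\lambda$ and $x\le\|\nu y\|$, then $\iota(\lambda,x)=\iota(\nu,x)$. In particular, this holds if $x\le y$.

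($\beta$) Let $\lambda$ have length $n$, and let $x\ge\|\lambda\|$. For $s=a^{x+1}$ and $s=b^{x+1}$, the words $L_{\lambda|1}(s)\cdots L_{\lambda|n}(s)$ are the two alternating words of length $n$.

Let $E\subseteq\mathbb N^n$ be recursively enumerable. The ***nodes*** are the elements of $E$ together with all sequences of length $1,\dots,n-1$. Nodes of length $1$ are ***roots***, and the nodes of the form $\nu y$ are the ***children*** of $\nu$. An effective list of the nodes without repetitions yields an indexed family $\mathcal F(E)$ of languages $L_\nu$.

Call every node of length $n$ ***heavy***. Call a shorter node heavy if it has infinitely many heavy children. Claims 1 and 2 below hold for every $E$.

*Claim 1.* $\mathcal F(E)$ has property (1). If no root is heavy, it also has property (2).

Consider a text for $L_\lambda$. At any moment, let $g$ be the longest initial segment of $f_\lambda$ all of whose bits have been revealed. Let $\nu(g)$ be the sequence describing those blocks of $g$ that are followed in $g$ by the opposite bit. Then $\nu(g)$ is a prefix of $\lambda$ that grows until it equals $\lambda$. An IIM that guesses $L_{\nu(g)}$ whenever $\nu(g)$ is non-empty is conservative and makes at most $n-1$ mind changes.

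For (2), the learner adopts a non-empty $\nu=\nu(g)$ precisely when $\nu$ is heavy or $|g|>\|\nu y\|$ for all heavy children $\nu y$. Otherwise it repeats its previous output. It eventually adopts $\lambda$, because a node that is not heavy has only finitely many heavy children.

If $\lambda$ is shorter than $n$, at most $n-1$ nodes are adopted. If $\lambda$ has length $n$, then $\lambda$ is heavy and its root is not. So there is a prefix $\nu y\sqsubseteq\lambda$ such that $\nu y$ is heavy and the node $\nu$ is not. As long as $\nu(g)=\nu$, we have $|g|\le\|\nu y\|$. Thus $\nu$ is never adopted, and again at most $n-1$ nodes are adopted. This proves the claim.

From now on, let $M$ be any learner that infers $\mathcal F(E)$ from informant and avoids an alternating word $w$ of length $n$.

*Claim 2.* If $H(\iota((y_1),x_1))=L_{(y_1)}$, then every heavy node $(y_1,y_2)$ satisfies $y_2<x_1$.

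Suppose that $(y_1,y_2)$ is heavy and $y_2\ge x_1$. Given a heavy node $\nu=(y_1,\dots,y_d)$ with $2\le d<n$, choose $x_d>x_{d-1}$ with $H(\iota(\nu,x_d))=L_\nu$. Then choose $y_{d+1}\ge x_d$ such that $\nu y_{d+1}$ is heavy. We arrive at some $\lambda\in E$. By ($\alpha$), $H(\iota(\lambda,x_d))=L_{\lambda|d}$ for $d=1,\dots,n-1$. By ($\beta$), $M$ fails to avoid $w$ on the ordered informant for $L_\lambda$. This proves the claim.

We now choose $E$. For each $q\le2n-4$, Proposition 3(1) gives a $\Pi_q$ relation $P_q$ such that
$$k\in\emptyset^{(q+1)}\iff\exists y\,P_q(k,y),$$
with at most one witness $y$ for each $k$. Let $P(\langle q,k\rangle,y)$ mean that $q\le2n-4$ and $P_q(k,y)$. This relation is $\Pi_{2n-4}$. By Proposition 3(2), there is a recursive $R$ with
$$P(e,y_2)\iff\exists^\infty y_3\cdots\exists^\infty y_n\ R(e,y_2,\dots,y_n).$$
For $n=2$ there are no quantifiers here. Let $E$ consist of all $(y_1,\dots,y_n)$ that satisfy one of the following conditions.

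(E1) $y_1=2e+1$ and $R(e,y_2,\dots,y_n)$.

(E2) $y_1$ is even, $y_{n-1}=2\langle k,u\rangle$ for some $k\in K$ and some $u$, and $y_n\le\Phi_k(k)$.

Set $\mathcal F_n=\mathcal F(E)$. The sequence $(2e+1,y)$ is a heavy node iff $P(e,y)$, so an odd root has at most one heavy child. A node of length $n-1$ with even first entry has only finitely many children. Hence no node of length less than $n$ with even first entry is heavy. Thus no root is heavy, and Claim 1 gives (1) and (2).

To prove (3), assume that $M$ is $A$-recursive. We cannot use Claim 2 at once, since we cannot yet recognize a correct guess. This is the purpose of the even roots.

*Claim 3.* $K\le_T A$.

If $n=2$, let $\mu$ be empty and $x^*=0$. If $n\ge3$, start with $y_1=0$ and choose alternately $x_1,y_2,x_2,\dots,y_{n-2},x_{n-2}$ such that the $x_d$ increase, $H(\iota((y_1,\dots,y_d),x_d))=L_{(y_1,\dots,y_d)}$, and $y_{d+1}\ge x_d$. Put $\mu=(y_1,\dots,y_{n-2})$ and $x^*=x_{n-2}$. These finitely many numbers are built into the following procedure.

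**Algorithm $\mathcal A$:** "Given $k$, let $\nu$ be $\mu$ followed by $2\langle k,x^*\rangle$. Search for a $z$ such that, with $x=\|\nu z\|$, the guess $H(\iota(\nu,x))$ agrees with $L_\nu$ on both $a^{x+1}$ and $b^{x+1}$. Accept iff $\varphi_k(k)$ halts in fewer than $z$ steps."

The search is recursive in $A$. It terminates because $M$ infers $L_\nu$.

The answer could be wrong only if $k\in K$ and $z\le\Phi_k(k)$. In that case $\lambda=\nu z$ belongs to $E$ by (E2). Since $x>2\langle k,x^*\rangle\ge x^*$, fact ($\alpha$) shows that on the ordered informant for $L_\lambda$ the learner guesses $L_{\lambda|1},\dots,L_{\lambda|(n-2)}$ in this order, and afterwards $H(\iota(\nu,x))$. The last of these agrees with $L_{\lambda|(n-1)}$ on $a^{x+1}$ and $b^{x+1}$. As $x=\|\lambda\|$, fact ($\beta$) shows that $M$ does not avoid $w$. This contradiction proves the claim.

*Claim 4.* $\emptyset^{(q)}\le_T A$ for all $q\le2n-3$.

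Equality of a hypothesis with a given $L_\nu$ is a $\Pi_1$ question. By Claim 3, the oracle $A$ therefore computes from $e$ a number $x(e)$ with $H(\iota((2e+1),x(e)))=L_{(2e+1)}$. By Claim 2, for $q\le2n-4$ we have
$$k\in\emptyset^{(q+1)}\iff\exists y<x(\langle q,k\rangle)\ P_q(k,y).$$
If $\emptyset^{(q)}\le_T A$, then the right-hand side is decidable in $A$. The claim follows by induction on $q$, and with it the theorem. □

**Corollary 3.** *For text and for informant, and for exact, class preserving and class comprising learning alike, an oracle $A$ is omniscient*

(1) *for each of $SMON$, $SMON^d$ and $SMON^{\&}$ iff $\emptyset'\le_T A$,*

(2) *for each of $MON$, $MON^d$ and $MON^{\&}$ iff $\emptyset'''\le_T A$,*

(3) *for learning with at most $m$ revisions per string iff $\emptyset^{(2m+1)}\le_T A$.*

*Proof.* Take $n=2$, $n=3$ and $n=m+2$, respectively. Each constraint implies avoiding the corresponding set $W$, and is implied by strictly avoiding it. Hence Theorem 1 gives sufficiency.

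A text learner for a family of infinite languages becomes an informant learner by ignoring negative data, and this preserves the constraints in question. A learner with at most $n-2$ mind changes strictly avoids both alternating words of length $n$. So $\mathcal F_n\in LT[*]$ for every type $LT$ concerned. By Theorem 2(3), $\mathcal F_n\in LT[A]$ implies $\emptyset^{(2n-3)}\le_T A$. □

In particular, the family $\mathcal F_3$ is easy to learn without the constraint. The need for the third jump is due to monotonicity alone.

The construction also shows that Condition (2) of Theorem 1 cannot be replaced by one with fewer quantifier alternations. For the index sets of recursive learners without monotonicity constraints, cf. Beros [3].

**Corollary 4.** *The set of programs for indexed families that satisfy the conditions of Theorem 1 is $\Pi_{2n-1}$-complete. In particular, monotonic learnability by arbitrary learners is $\Pi_5$-complete, and so is its dual.*

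*Proof.* Being a program for an indexed family is $\Pi_2$, and the safety of all $(i)$ is $\Pi_{2n-1}$. The existence of tell-tale bounds is $\Pi_4$. For $n=2$ it follows from safety, by the proof of Claim 1 in Theorem 1.

By Proposition 3(2), any $\Pi_{2n-1}$ statement about $k$ can be written as
$$\forall y_1\ \neg\,\exists^\infty y_2\cdots\exists^\infty y_n\ R(k,y_1,\dots,y_n)$$
with $R$ recursive. This says that no root is heavy for $E_k=\{\lambda\mid R(k,\lambda)\}$. By Claims 1 and 2 in the proof of Theorem 2, that is equivalent to $\mathcal F(E_k)$ satisfying Condition (1) of Theorem 1. □

## 4. Weak-monotonic inference with oracles

From informant, every indexed family is inferred exactly by a conservative IIM, using identification by enumeration (cf. [7] and [11, Proposition 2]). So only text needs to be considered. We begin with the upper bounds. Assertion (2) is a relativized variant of [11, Theorem 27].

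**Theorem 5.** *Let every index of $\mathcal L$ have a tell-tale bound for text.*

(1) *A conservative $\emptyset''$-recursive learner infers $\mathcal L$ exactly from text.*

(2) *If $A$ is high, then $\mathcal L\in ELIM\text{–}TXT[A]$ and $\mathcal L\in CWMON^d\text{–}TXT[A]$.*

(3) *$\mathcal L\in EWMON^d\text{–}TXT[K]$.*

*Proof.* (1) Compute tell-tale bounds with $\emptyset''$. The learner keeps its guess as long as the guess contains the data. If it has no such guess, it adopts $c(\sigma)$, provided this is defined. By the tell-tale property, no adopted language is a proper superset of the target. So every wrong guess is eventually refuted, and Proposition 2 gives convergence.

(2) Tell-tale bounds are computable from $A'$. By the Limit Lemma they have an $A$-recursive approximation $\tau(i,t)$. The resulting candidates give an exact $A$-recursive learner.

Now take all finite intersections of members of $\mathcal L$ as hypotheses, the empty intersection being the set of all strings. On input $\sigma$, guess $\bigcap_{i\in I(\sigma)}L_i$, where
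$$I(\sigma)=\{c(\sigma')\mid\sigma'\sqsubseteq\sigma,\ c(\sigma')\text{ is defined},\ cnt(\sigma)\subseteq L_{c(\sigma')}\}.$$
If this guess contains the data of some $\tilde\sigma\sqsupseteq\sigma$, then $I(\sigma)\subseteq I(\tilde\sigma)$. Hence the learner is dual weak-monotonic. On a text for $L\in\mathcal L$ only finitely many candidates occur. Thus $I(\sigma)$ converges to the set of those candidates $i$ with $L\subseteq L_i$, and one of them is an index of $L$.

(3) Since $K$ is high, the candidates from (2) are available. Moreover, $K$ decides inclusion between members of $\mathcal L$. The learner adopts $c=c(\sigma)$ precisely when $L_c\subseteq L_j$ for every previously adopted $j$ with $cnt(\sigma)\subseteq L_j$. This is dual weak-monotonic by construction.

Once the candidates have converged to an index $c$ of the target, no other index is adopted. Each of the finitely many earlier guesses either includes $L_c$ or is eventually refuted. So $c$ is eventually adopted. □

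The lower bounds adapt the families used for Theorems 4 and 9 of [11]. For conservative learners, a lower bound of $\emptyset''$ already appears in Meyer [13].

**Theorem 6.** *There are indexed families $\mathcal L$ and $\hat{\mathcal L}$, all of whose indices have tell-tale bounds, such that for every oracle $A$:*

(1) *if $\mathcal L\in CLIM\text{–}TXT[A]$, then $A$ is high;*

(2) *if $\mathcal L\in CWMON\text{–}TXT[A]$, then $\emptyset''\le_T A$;*

(3) *if $\hat{\mathcal L}\in WMON^d\text{–}TXT[A]$, then $K\le_T A$.*

*Proof.* Let $N_e=\{a^eb^{z+1}\mid z\in\mathbb N\}$. Let $t_{e,z}$ be the sequence $a^eb,\dots,a^eb^{z+1}$, and let $F_{e,z}=cnt(t_{e,z})$. By Proposition 3(1), there is a recursive $R$ such that $k\in\emptyset''$ iff $\exists y\forall v\,R(k,y,v)$, with at most one such $y$. We call this $y$ the witness for $k$. The family $\mathcal L$ consists of

- all languages $N_e$,
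- the languages $F_{2k,z}$ with $k\in K$ and $z\le\Phi_k(k)$,
- the languages $F_{2k+1,y}\cup\{a^{2k+1}c^{v+1}\mid\neg R(k,y,v)\}$ for all $k$ and $y$.

Each member has only finitely many subsets in $\mathcal L$, so tell-tale bounds exist. Note that $F_{2k+1,y}\in\mathcal L$ iff $y$ is the witness for $k$.

(1) Given $k$, the oracle $A'$ finds a stabilizing sequence for $N_{2k+1}$, and a $z$ such that $F_{2k+1,z}$ contains its entries. By Proposition 1, the witness for $k$, if there is one, is smaller than $z$. The finitely many possibilities can be checked with $\emptyset'\le_T A'$. Thus $\emptyset''\le_T A'$.

(2) A weak-monotonic text learner never guesses a proper superset of its target, since all its later guesses would include that superset. Given $k$, search for a $z$ with $F_{2k,z+1}\subseteq H(t_{2k,z})$. The search succeeds because $N_{2k}$ is inferred. It follows that $F_{2k,z}\notin\mathcal L$, so $k\in K$ implies $\Phi_k(k)<z$. Hence $K\le_T A$.

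Therefore $A$ can also find a $z$ with $H(t_{2k+1,z})=N_{2k+1}$. For the same reason as before, the witness for $k$, if there is one, is smaller than $z$. Checking the possibilities with $K$ gives $\emptyset''\le_T A$.

(3) For each $e=\langle k,l\rangle$, the family $\hat{\mathcal L}$ contains $N_e$. If $k\in K$, it also contains the languages
$$F_{e,z}\cup\{a^ec^{\Phi_l(l)+z+1}\}\qquad(z\le\Phi_k(k)),$$
where the second set is read as empty if $l\notin K$. Each $e$ contributes finitely many languages, and languages belonging to different $e$ are disjoint. So tell-tale bounds exist. If $l\in K$, the languages belonging to $e$ are pairwise incomparable.

Let $M$ be an $A$-recursive class preserving dual weak-monotonic learner for $\hat{\mathcal L}$. Let $z(k,l)$ be the least $z$ with $F_{e,z+1}\subseteq H(t_{e,z})$, where $e=\langle k,l\rangle$. This function is total and $A$-recursive.

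*Case 1.* There is an $l$ such that $\Phi_k(k)<z(k,l)$ for all $k\in K$.

Then $K\le_T A$ at once.

*Case 2.* There is no such $l$.

Given $l$, use $A$ to find a $k\in K$ with $z=z(k,l)\le\Phi_k(k)$. Feed $M$ the sequence $t_{e,z}$ followed by repetitions of $a^eb$. Every finite part of this input begins a text for $N_e$.

If $l\notin K$, the input is a text for the member $F_{e,z}$. So some guess after $t_{e,z}$ omits $a^eb^{z+2}$. If $l\in K$, then $H(t_{e,z})$ contains all the data and has no proper subset in $\hat{\mathcal L}$. By induction, every later guess equals $H(t_{e,z})$, and thus contains $a^eb^{z+2}$. Hence the complement of $K$ is recursively enumerable in $A$, and $K\le_T A$. □

By Proposition 1 and Theorem 5(1), if $LT$ is $LIM\text{–}TXT$ or a weak type for text, with any prefix, then $LT[*]$ consists of the indexed families with tell-tale bounds. Combining Theorems 5 and 6 with Corollary 3, we obtain the complete picture.

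**Corollary 7.** *An oracle $A$ is omniscient for a learning type if and only if it satisfies the condition given in Figure 1.*

| Constraint | Hypothesis space | Text | Informant |
|---|---|---|---|
| $SMON$, $SMON^d$, $SMON^{\&}$ | each of the three kinds | $\emptyset'\le_T A$ | $\emptyset'\le_T A$ |
| $MON$, $MON^d$, $MON^{\&}$ | each of the three kinds | $\emptyset'''\le_T A$ | $\emptyset'''\le_T A$ |
| $WMON$, $WMON^{\&}$ | each of the three kinds | $\emptyset''\le_T A$ | every $A$ |
| $WMON^d$ | exact or class preserving | $\emptyset'\le_T A$ | every $A$ |
| $WMON^d$ | class comprising | $A$ is high | every $A$ |
| $LIM$ | each of the three kinds | $A$ is high | every $A$ |

Figure 1

## 5. Responsive monotonic inference

The learner of Theorem 1 depends on waiting. It may hold on to a refuted guess for a long time, or have no guess at all. Following Angluin [2] and [11, Example 4], we now forbid this.

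A learner is ***responsive and consistent*** if $M(\sigma)\neq{?}$ and $cnt(\sigma)\subseteq\Delta(H(\sigma))$ for every admissible $\sigma$. A class preserving learner of this kind can be forced to make infinitely many irrevocable choices. Let a ***recursive tree*** be a decidable set of finite sequences of natural numbers that is closed under prefixes.

**Theorem 8.** *Fix one of the constraints $MON$ and $MON^d$, and fix text or informant. From any infinite recursive tree $T$ one can effectively construct an indexed family $\mathcal L_T$ which some IIM infers exactly under that constraint, and for which the following are equivalent for every oracle $A$.*

(1) *An $A$-recursive responsive and consistent learner infers $\mathcal L_T$ under the constraint with respect to a class preserving hypothesis space.*

(2) *The same holds with $\mathcal L_T$ as the hypothesis space.*

(3) *$A$ computes an infinite branch of $T$.*

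*Proof.* Number the nodes of $T$ effectively as $0,1,2,\dots$, without repetition, so that each node comes after its proper prefixes. Write $i\preceq j$ if node $i$ is a prefix of node $j$. Then $i\preceq j$ implies $i\le j$. Any unbounded sequence $i_0\preceq i_1\preceq\cdots$ computes an infinite branch. In each of the cases below, (2) trivially implies (1).

*Case 1.* $MON$, text.

Let $\mathcal L_T$ consist of the languages
$$L_i=\{a^{j+1}\mid i\not\preceq j\}\cup\{b^{i+1}\}\qquad(i\in\mathbb N).$$
An IIM can wait for the string $b^{i+1}$ and then output $i$ as its only guess.

Assume (1), and let $\sigma_t=a,a^2,\dots,a^{t+1}$. This sequence begins a text for $L_i$ whenever $i>t$. Let $H(\sigma_t)=L_{i_t}$. The number $i_t$ can be read off the unique string over $\{b\}$ in the guess, so the sequence $(i_t)$ is $A$-recursive. Consistency gives $i_t>t$, since $a^{i_t+1}\notin L_{i_t}$.

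Put $j=i_{t+1}$, and suppose that $i_t\not\preceq j$. Then $a^{j+1}$ belongs to $H(\sigma_t)$ but not to $H(\sigma_{t+1})$. It also belongs to $L_{j+1}$, and $\sigma_{t+1}$ begins a text for $L_{j+1}$. This contradicts monotonicity. Hence $i_t\preceq i_{t+1}$ for all $t$, and (3) follows.

Assume (3). If some $b^{i+1}$ has appeared, the learner outputs $i$. Otherwise it outputs the least node $i$ of the branch such that $L_i$ contains the data. Every sufficiently large $i$ has this property. The learner is responsive and consistent, and it infers $\mathcal L_T$.

Let $i$ be a guess and $i'\neq i$ a later guess on a text for $L_k$. If $i'=k$, the monotonicity condition is trivial. Otherwise both guesses were made by the second rule. Then $i\preceq i'$, and $L_i$ has been refuted, so $i\ne k$. Therefore $L_i\cap L_k\subseteq L_i\setminus\{b^{i+1}\}\subseteq L_{i'}$. This proves (2).

*Case 2.* $MON^d$, text or informant.

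Let $\mathcal L_T$ consist of the languages
$$L_{i,\ell}=\{a^{j+1}\mid i\preceq j\}\cup\{b,\dots,b^{\ell+1}\}\qquad(\ell\le i).$$

Assume (1), and let $\sigma_t$ list $b,\dots,b^{t+1}$ as positive data. It begins a presentation of $L_{i,t}$ for every $i\ge t$. Let $H(\sigma_t)=L_{i_t,\ell_t}$. Then $i_t$ is the least $j$ with $a^{j+1}\in H(\sigma_t)$, so the sequence $(i_t)$ is $A$-recursive. Consistency gives $i_t\ge\ell_t\ge t$.

Put $j=i_{t+1}$, and suppose that $i_t\not\preceq j$. Then $a^{j+1}$ lies in $H(\sigma_{t+1})$, but neither in $H(\sigma_t)$ nor in $L_{j+1,t+1}$. As $\sigma_{t+1}$ begins a presentation of the latter language, this contradicts dual monotonicity. Again (3) follows.

Assume (3). Let $\ell$ be the largest number such that $b^{\ell+1}$ has appeared as a positive datum, or $0$ if there is none.

**Learner $M$:** "Guess $L_{i,\ell}$, where $i$ is chosen as follows.

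(A) If there are positive data of the form $a^{j+1}$, let $i$ be the longest common prefix of the corresponding nodes $j$.

(B) Otherwise, let $i$ be the least node of the branch such that $i\ge\ell$ and no $a^{j+1}$ with $i\preceq j$ has appeared as a negative datum."

Let the target be $L_{k,m}$. Under (A) we have $k\preceq i$ and $\ell\le m\le k\le i$. So $L_{i,\ell}$ is a member of the family, contains the positive data, and is included in the target. Under (B) the search succeeds, and the guess is consistent because $\ell\le m$. Once $a^{k+1}$ and $b^{m+1}$ have appeared, the guess is $L_{k,m}$.

A string outside the target can occur only in a guess made by (B), and it must have the form $a^{j+1}$. All earlier guesses were then made by (B) as well, with nodes that are prefixes of the present one. They therefore contain that string too. So $M$ is dual monotonic, which proves (2). Replacing (B) by the output "?" gives the required IIM.

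*Case 3.* $MON$, informant.

Take the complements of the languages of Case 2. Complementing all languages and hypotheses, and exchanging the signs in the data, interchanges $MON$ and $MON^d$. It preserves all the other properties involved. □

Kleene showed that there is a recursive tree which has an infinite branch but no hyperarithmetical one. Moreover, having an infinite branch is a $\Sigma^1_1$-complete property of recursive trees (cf. [15, Chapter 16]). Adding all sequences of length $1$ makes a tree infinite without changing its infinite branches. This yields the following corollary.

**Corollary 9.** *For each of $MON$ and $MON^d$, and for text as well as informant, there is an indexed family that has a responsive and consistent class preserving learner obeying the constraint, but no hyperarithmetical one. The existence of such a learner is a $\Sigma^1_1$-hard property of indexed families. In particular, it has no arithmetical characterization.*

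The two constraints behave quite differently when they are imposed together. The reason is that the first guess then determines all later ones.

**Theorem 10.** *Suppose some responsive and consistent class preserving learner infers $\mathcal L$ under $MON^{\&}$, from text or from informant. Then an exact $\emptyset'''$-recursive responsive and consistent learner does so too.*

*Proof.* Let $D$ be a finite set of data. Say that $j$ *fits* $(i,D)$ if $D\subseteq\Delta_j$ and
$$L_i\cap L_k\subseteq L_j\subseteq L_i\cup L_k\quad\text{for all }k\text{ with }D\subseteq\Delta_k .$$
This relation is $\Pi_1$. Call $i$ *good* for a datum $d$ if the following hold for every $k$ with $d\in\Delta_k$.

(G1) For every finite $D$ with $d\in D\subseteq\Delta_k$, some $j$ fits $(i,D)$.

(G2) For some finite $D$ with $d\in D\subseteq\Delta_k$, the index $k$ fits $(i,D)$.

Being good is $\Pi_3$. Let $L_i$ be the guess of the given learner on the single datum $d$. If it guesses $L_j$ on an admissible $\sigma$ that starts with $d$, then $j$ fits $(i,cnt(\sigma))$. This gives (G1), and the convergence of the learner gives (G2). So good indices exist.

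The new learner finds the least good $i$ for its first datum. On every $\sigma$ it then outputs the least $j$ that fits $(i,cnt(\sigma))$. By (G1) it is responsive and consistent, and it is $\emptyset'''$-recursive.

*Claim.* If $j$ fits $(i,D)$, $j'$ fits $(i,D')$, and $D\subseteq D'\subseteq\Delta_k$, then $L_j\cap L_k\subseteq L_{j'}\subseteq L_j\cup L_k$.

Since $D\subseteq\Delta_{j'}$, we have $L_i\cap L_{j'}\subseteq L_j\subseteq L_i\cup L_{j'}$. Since $j'$ fits $(i,D')$, it follows that
$$L_j\cap L_k\subseteq(L_i\cap L_k)\cup L_{j'}=L_{j'}\qquad\text{and}\qquad L_{j'}\setminus L_k\subseteq L_i\cap L_{j'}\subseteq L_j .$$
This proves the claim.

By the claim, the learner satisfies $MON^{\&}$. Let the target be $L_k$, and suppose the data include a set $D$ as in (G2). Then every index of $L_k$ fits. By the claim with $j=k$, no other index does. So the learner converges to the least index of $L_k$. □

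## 6. Conclusions and Open Problems

The halting problem is the only computational obstacle for the strong-monotonic types. The same is true for dual weak-monotonic learning, although the proof of [11, Theorem 9] uses two instances of it. Monotonic and dual monotonic learning need exactly three jumps, more than either the stronger or the weaker constraints do. Each further revision allowed per string adds two jumps. For responsive and consistent class preserving learners, no hyperarithmetical bound holds for monotonicity or for its dual, while three jumps still suffice for their conjunction.

Three questions remain open.

1. By Theorem 8, an oracle that is omniscient for responsive and consistent class preserving monotonic learning computes an infinite branch of every recursive tree that has one. Is this condition sufficient?
2. Is the third jump necessary in Theorem 10?
3. The languages of $\mathcal F_3$ are regular, but the family is artificial. Does some family studied for its own sake in formal language theory require more than the halting problem for monotonic inference?
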